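# On the distribution of the intermediate principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l_j$ and $u_j$ be the $j$th eigenvalue and eigenvector of the sample covariance matrix of $n$ real Gaussian observations, in finite or infinite dimension. Suppose that the population eigenvalues vary smoothly near index $j$ with relative spacing $g\to0$, that the effective dimension at that level is $O(1/g)$, and that $ng\to\infty$. For functional data with eigenvalues $k^{-\alpha}$, $\alpha>1$, this covers every sequence $j\to\infty$ with $j=o(n)$.

We find the limit laws of $l_j$ and $u_j$ throughout this range. They are governed by $t=1/(ng^2)$. The fixed dimension theory holds when $t\to0$. When $t$ has a finite positive limit, $(l_j,u_j)$ converges to an eigenpair of an infinite Gaussian matrix whose mean is the diagonal matrix of the integers. When $t\to\infty$, the eigenvalue is again normal, but on the smaller relative scale $g\sqrt{\log t}/\pi$, and the eigenvector has Gaussian coordinates under a Cauchy envelope of width $\pi t$.

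For power law spectra the transition occurs at $j\asymp\sqrt n$, with no logarithmic correction.

**Key Words and Phrases.** Functional data, Karhunen-Loève expansion, scree plot, Wishart distribution, eigenvector distribution, local law.

## 1 Introduction

A principal components analysis seldom stops at the first component, and the number of components used typically grows with the sample size. Johnstone (2001) obtained the law of the largest sample eigenvalue for a white population. His running example, a set of speech periodograms, raises the question of how to judge the later components, and he observes that covariance matrices met in practice are much more structured than the white model. This paper treats a common kind of structure, in which the population eigenvalues decay smoothly and the scree plot has no elbow. Two examples are:

a) *Functional data.* The dimension is infinite and $\lambda_k=c(k+a)^{-\alpha}\{1+O(k^{-2})\}$ with $\alpha>1$. Brownian motion and the Brownian bridge have $\alpha=2$.

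b) *Many variables, many more cases.* Here $p\to\infty$, $p=o(n)$ and $\lambda_k=\Lambda(k/p)$, where $\Lambda\in C^3[0,1]$ is positive and $\Lambda'<0$.

*Basic notation and phenomena.* The rows of the $n\times p$ matrix $X$, $p\le\infty$, are independent $N(0,\Sigma)$. We work in the population eigenbasis, so that $\Sigma=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ with $\lambda_k>0$ and $\sum\lambda_k<\infty$. The matrix $S=X'X/n$ has eigenvalues $l_1\ge l_2\ge\cdots$ and unit eigenvectors $u_j=(u_j(k))_k$. Eigenvectors always carry an independent random sign.

Each entry of $S$ has relative sampling error of order $n^{-1/2}$. Neighbouring population eigenvalues differ by the relative amount $g\approx\lambda_j/\lambda_{j+1}-1$, which is about $\alpha/j$ in example a). Far enough down the scree plot the error exceeds the spacing, and a sample component mixes many population directions. We ask what its distribution is then.

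### 1.1 Leading components

For fixed $j$ and a simple eigenvalue, $\sqrt{n/2}\,(l_j/\lambda_j-1)$ is asymptotically standard normal and $u_j$ is consistent (Anderson, 1963; Dauxois et al., 1982). Lawley (1956) gave the first correction to the mean,
$$\mu=\lambda_j(1-h/n),\qquad h=\sum_{k\ne j}\frac{\lambda_k}{\lambda_k-\lambda_j}.\tag{1.1}$$
Perturbation expansions have since been extended to growing $j$, by Hall and Hosseini-Nasab (2006), Mas and Ruymgaart (2015) and others. Those of Jirak and Wahl (2023) require, roughly, that $\sum_{k\ne j}\lambda_k/|\lambda_k-\lambda_j|$ be small compared with $\sqrt n$. In example a) this sum has order $j\log j$. Wahl (2022) gives lower bounds for the estimation of eigenspaces. Zhou et al. (2022) and Yan and Yao (2026) obtain rates for growing $j$ from discretely observed curves. We know of no earlier limit law for $l_j$ or $u_j$ in example a) once $j$ reaches order $\sqrt n$ with $j=o(n)$.

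### 1.2 Bulk spectrum

When $p\asymp n$, the eigenvalue density is given by Marčenko and Pastur (1967), and averages of $u_j(k)^2$ by Ledoit and Péché (2011). For Gaussian Wigner matrices of size $N$, a bulk eigenvalue is normal on a scale of $\sqrt{\log N}$ spacings (Gustavsson, 2005; O'Rourke, 2010). Benigni (2020), building on Bourgade and Yau (2017), adds a small Wigner matrix to a diagonal one. He obtains Gaussian eigenvector coordinates with a Cauchy variance profile, provided that the number of directions mixed is at least a power of $N$.

Two other models are close to ours. Wigner (1955) introduced infinite matrices with the integers on the diagonal and a band of random entries around it, and derived the Cauchy shape for their averaged spectral measure. Johansson (2004) studied complex Hermitian Brownian motion started from equally spaced eigenvalues, for which determinant formulas are available.

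We need one fact from this literature (Silverstein and Bai, 1995). Put $\psi_\Sigma(w)=\sum_k\lambda_k/(\lambda_k-w)$. For $\mathrm{Im}\,z>0$ the equation
$$z=w\{1-\psi_\Sigma(w)/n\}\tag{1.2}$$
has a unique solution $w_*(z)$ with positive imaginary part, and $-1/w_*$ is the Stieltjes transform of a probability measure $F_*$ on $[0,\infty)$. For $p=\infty$, $F_*$ is the weak limit of these measures for the truncated spectra. Let $\gamma$ be the quantile defined by $nF_*(\gamma,\infty)=j$. It is used only when $t\to\infty$, and we show that it is then well defined.

### 1.3 Main result

All of $p$, $\Sigma$ and $j$ may depend on $n$.

**Assumption A.** There are constants $K,\epsilon>0$ and numbers $g=g_n>0$ such that:

1. $g\to0$ and $ng\to\infty$.
2. $\sum_k\lambda_k/(\lambda_k+\lambda_j)\le K/g$.
3. For each integer $|k|\le\epsilon/g$, the index $j+k$ lies in $[1,p]$, and
$$|\lambda_j/\lambda_{j+k}-1-\varphi(gk)|\le Kg^2 .$$
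Here $\varphi=\varphi_n\in C^3[-\epsilon,\epsilon]$ satisfies $\varphi(0)=0$, $\varphi'(0)=1$ and $|\varphi''|,|\varphi'''|\le K$.

Example a) satisfies this whenever $j\to\infty$ and $j=o(n)$, with $g=\alpha/(j+a)$ and $\varphi(s)=(1+s/\alpha)^\alpha-1$. Example b) does so when $j/p$ stays in a compact subset of $(0,1)$, with $g=p^{-1}|\Lambda'/\Lambda|(j/p)$. Define
$$t=\frac1{ng^2},\qquad b=\frac1{ng}=tg .$$
Thus $b\to0$, while $t$ is unrestricted.

Let $\Gamma=(\Gamma_{kk'})_{k,k'\in\mathbb Z}$ be symmetric, with independent centered Gaussian entries on and above the diagonal, of variance 2 on the diagonal and 1 elsewhere. Let $\xi_t^{(m)}$ be the middle eigenvalue, and $v_t^{(m)}$ the corresponding unit eigenvector, of
$$\big(k\,1_{k=k'}+\sqrt t\,\Gamma_{kk'}\big)_{|k|,|k'|\le m}.\tag{1.3}$$

**Proposition 1.1.** *For each $t>0$, the pair $(\xi_t^{(m)},v_t^{(m)})$ converges in probability as $m\to\infty$, up to the sign of the vector, to a limit $(\xi_t,v_t)$ in $\mathbb R\times\ell^2(\mathbb Z)$. The law of $\xi_t$ is symmetric and has no atoms.*

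**Theorem 1.2.** *Let the data be Gaussian and let Assumption A hold.*

*(a) If $t\to0$, then $\sqrt{n/2}\,(l_j/\lambda_j-1)\xrightarrow{\mathcal D}N(0,1)$, and $u_j(j)^2\to1$ in probability.*

*(b) If $t\to t_0\in(0,\infty)$, then in $\mathbb R\times\ell^2(\mathbb Z)$, with missing coordinates set to zero,*
$$\Big(\frac{\mu-l_j}{g\lambda_j},\ \big(u_j(j+k)\big)_{k}\Big)\xrightarrow{\mathcal D}(\xi_{t_0},v_{t_0}).$$

*(c) If $t\to\infty$, then $\gamma=\mu+O(\lambda_j(b^2+g))$ and*
$$\frac{\pi\,(l_j-\gamma)}{g\lambda_j\sqrt{\log t}}\xrightarrow{\mathcal D}N(0,1).\tag{1.4}$$
*For every real $x$,*
$$\sum_{k\le j+xt}u_j(k)^2\to\int_{-\infty}^x\frac{dy}{\pi^2+y^2}\quad\text{in probability}.\tag{1.5}$$
*If $k_1,\dots,k_q$ are distinct indices, $q$ is fixed and $(k_r-j)/t\to y_r\in\mathbb R$, then*
$$\Big(\sqrt{t(\pi^2+y_r^2)}\;u_j(k_r)\Big)_{r\le q}\xrightarrow{\mathcal D}N_q(0,I).\tag{1.6}$$

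*Remarks.* 1. In (a) and (c), $t$ may tend to its limit arbitrarily slowly. Every sequence satisfying Assumption A has a subsequence that falls under one of the three cases.

2. In example a), $t\sim j^2/(\alpha^2n)$ and $gh\to\alpha\,\mathrm{p.v.}\!\int_0^\infty(1-x^\alpha)^{-1}dx=\pi\cot(\pi/\alpha)$. So when $j/\sqrt n\to\alpha\sqrt{t_0}$,
$$\frac j\alpha\Big(1-\frac{l_j}{\lambda_j}\Big)\xrightarrow{\mathcal D}\xi_{t_0}+\pi t_0\cot\frac\pi\alpha .$$
In example b) the transition occurs at $p\asymp\sqrt n$.

### 1.4 Statistical Implications

*Which directions can be estimated.* The first consequence is an exact threshold.

**Corollary 1.3.** *For Gaussian data under Assumption A, $u_j(j)^2\to1$ in probability if and only if $t\to0$. In example a), with $j\to\infty$ and $j=o(n)$, this means $j=o(\sqrt n)$.*

Beyond the threshold, $\pi^2t\,u_j(j)^2$ is approximately $\chi^2_1$. The sample direction still carries information. By (1.5), half of its squared length lies within $\pi t$ indices of $j$, and 95% lies within about $40t$. In example a) these widths are $o(j)$.

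*Standard errors on the scree plot.* When $t\to\infty$, the textbook relative standard error $\sqrt{2/n}$ exceeds the scale in (1.4) by the factor $\pi\sqrt{2t/\log t}$. In example a) the correct relative scale is $\alpha\sqrt{\log(j^2/n)}/(\pi j)$. Thus the later points of a scree plot are more stable than the early ones, although their eigenvectors are inconsistent. The single family $\xi_t$ gives an approximation valid in all three cases.

**Corollary 1.4.** *Let $c_n=\mu$ if $g\ge n^{-2/3}$, and $c_n=\gamma$ otherwise. For Gaussian data under Assumption A,*
$$\sup_x\Big|P\Big\{\frac{c_n-l_j}{g\lambda_j}\le x\Big\}-P\{\xi_t\le x\}\Big|\to0 .$$

The corollaries are proved in Appendix A4.

### 1.5 Remarks on Proof and Outline of Paper

Section 2 introduces coordinates in which the population spectrum is close to the integers. Section 3 treats bounded $t$ by eliminating the distant coordinates. The contributions from above and below $j$ each diverge logarithmically, and their cancellation removes the logarithm from the threshold.

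Section 4 proves (1.4). The route from a local law with no logarithmic loss to a central limit theorem follows Bourgade et al. (2022) on $\beta$-ensembles. The moment recursion is of the kind used by He et al. (2018). The error bounds here depend on $t$ and not on the dimension.

Section 5 proves (1.5) and (1.6). Integration by parts along rotations gives an approximate linear equation for the squared coordinates of a *single* eigenvector, and its solution is the Cauchy profile. Deterministic calculations are collected in the Appendix.

### 1.6 Discussion

Several questions are left open.

a) The proofs use normality. For independent non-Gaussian scores one expects the kurtosis to change the diagonal variance in (1.3).

b) We have no closed form for the law of $\xi_t$, although (1.3) allows it to be simulated.

c) Assumption A excludes irregularly spaced population eigenvalues and the range $j\asymp n$. We also do not identify the law of the spacing $l_j-l_{j+1}$ when $t\to\infty$.

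## 2 Local coordinates, lattice heuristics

It suffices to treat finite $p$ (Appendix A1). We scale so that $\lambda_j=1$, and *shift the population labels so that $j$ becomes $0$*. Write $l=l_j$ and $u=(u_k)$ for the eigenpair under study. Constants $C,c$ do not depend on $n$ or $p$, and $n$ is large. For matrices, $\|\cdot\|$, $|\cdot|_1$ and $|\cdot|_2$ are the operator, trace and Hilbert-Schmidt norms. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

Write $X=Z\Sigma^{1/2}$ and set
$$d_k=1/\lambda_k,\qquad\delta_k=(d_k-1)/g,\qquad W=Z'Z/n,\qquad V=(I-W)/g .$$
The entries of $V$ have the same means and variances as those of $\sqrt t\,\Gamma$. Reduce $\epsilon$ so that $\epsilon\le\frac14$ and $\frac34\le\varphi'\le\frac54$. For indices within $[-\epsilon/g,\epsilon/g]$,
$$\delta_k=\frac{\varphi(gk)}g+O(g)=k+O(g+gk^2),\qquad\delta_{k+1}-\delta_k=1+O(g+g|k|)\in[\tfrac12,2].\tag{2.1}$$
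All other indices have $|g\delta_k|\ge\epsilon/2$. Assumption A.2 reads $\sum(1+d_k)^{-1}\le K/g$, and so
$$\sum_{k\ne0}|\delta_k|^{-1}\le C\log(1/g).\tag{2.2}$$

Define
$$M(\omega)=\sum_k\frac1{\delta_k-\omega},\qquad H_k=\sum_{k'\ne k}\frac1{\delta_{k'}-\delta_k}.$$
Then $h=-H_0/g$ and $\mu=1+bH_0$. The next lemma is proved in A2.

**Lemma 2.1.** *There are $\epsilon_1\in(0,\epsilon/4]$ and functions $f=f_n$ and $\psi_0=\psi_{0,n}$ with the following properties, uniformly in $n$.*

*(a) On $\{|y|\le\epsilon_1,\ \mathrm{Im}\,y\ge0\}$, $f$ is bounded and Lipschitz, and $\mathrm{Im}f(0)=\pi$.*

*(b) If $|g\omega|\le\epsilon_1$ and $\mathrm{Im}\,\omega\ge\frac14$, then $M(\omega)=f(g\omega)+O(g+(\mathrm{Im}\,\omega)^{-2})$.*

*(c) If $|g\delta_k|\le\epsilon_1$, then $H_k=\mathrm{Re}f(g\delta_k)+O(g)$.*

*(d) For $w=re^{i\phi}$ with $|r-1|\le\epsilon_1/4$ and $0<\phi\le3\pi/2$, the function $g\psi_0$ is bounded and Lipschitz in $(r,\phi)$, and $\psi_0(1+i0)=h+i\pi/g+O(1)$. If also $\phi\ge g$, then*
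$$|\psi_\Sigma(w)-\psi_0(w)|\le C(1+g/\phi^2),\qquad\sum_k\frac{d_k}{|d_k-1/w|^2}\le\frac C{g\phi}.$$

We use two published results on Wishart matrices.

(KL) The sample covariance $\hat\Theta$ of $n$ independent $N(0,\Theta)$ vectors satisfies
$$E\|\hat\Theta-\Theta\|\le C\big(\sqrt{\|\Theta\|\,\mathrm{tr}\,\Theta/n}+\mathrm{tr}\,\Theta/n\big)$$
(Koltchinskii and Lounici, 2017). Hence
$$E\|\Theta^{1/2}V\Theta^{1/2}\|\le C\big(\sqrt{t\|\Theta\|\,\mathrm{tr}\,\Theta}+tg\,\mathrm{tr}\,\Theta\big).\tag{2.3}$$
By the central limit theorem and Fatou's lemma, (2.3) also holds for finite sections of $\sqrt t\,\Gamma$, without the last term.

(TV) If $q^3/n\to0$, the total variation distance between $q\times q$ principal sections of $\sqrt n(W-I)$ and of $\Gamma$ tends to zero (Jiang and Li, 2015; Bubeck et al., 2016).

*Heuristics.* In these coordinates $(I-S)/g$ resembles (1.3). First order perturbation gives $u_k^2\approx t/k^2$. These values can sum to one only if the formula is cut off at $|k|\approx t$. For large $t$, therefore, about $t$ directions are mixed, and the eigenvalue should behave like a bulk eigenvalue of a Wigner matrix of size $t$. This explains the factor $\log t$ in (1.4).

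## 3 Critical case

In this section $t\le t_1$, and constants may depend on $t_1$. A number $x$ is an eigenvalue of $S$ exactly when $x\,\mathrm{diag}(d_k)-W$ is singular. For $x=1-gs$ this matrix equals $gP(s)$, where
$$P(s)=\mathrm{diag}(\delta_k)+V-sB,\qquad B=\mathrm{diag}(d_k).$$
Give the roots of $\det P(s)$, in increasing order, the same labels as the coordinates. Then $l=1-gs_0$, and $u$ is proportional to $B^{1/2}y$, where $P(s_0)y=0$. The number of roots below $s$ equals the number of negative eigenvalues of $P(s)$.

We treat two such pencils together, defining $s_0$ and $u$ in the same way for both.

(W) The pencil above, with $m=\lfloor g^{-1/2}\rfloor$ and $t\ge m^{-1/2}$.

(G) The pencil on indices $|k|\le m'$, where $m\le m'\le m^2$, with $\delta_k=k$, $B=I$ and $V=\sqrt t\,\Gamma$.

Let $\mathcal I=\{|k|\le m\}$, and let $\mathcal O$ be the remaining indices. Let $(\xi,v)$ be the middle eigenpair of $A=\mathrm{diag}(k)+V_{\mathcal{II}}$. Put $\sigma=t\sum_{k\ne0}1/\delta_k$. This is zero in case (G), and equals $tH_0=O(t)$ in case (W).

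**Lemma 3.1.** *There is $c>0$ such that, for large $m$,*
$$|s_0+\sigma-\xi|\le t\,m^{-c},\qquad\min_\pm\|u\pm v\|\le m^{-c},$$
*with probability at least $1-Cm^{-c}$ in case (G), and $1-o(1)$ in case (W).*

*Proof.* In both cases, for $k\in\mathcal O$, the number $\delta_k$ has the sign of $k$, $|\delta_k|\ge m/2$, and $B_{kk}\le C|\delta_k|/m$. Also $\sum_{\mathcal O}|\delta_k|^{-1}\le C\log m$. Put $L=m^{1/100}$ and
$$N=\mathrm{diag}(|k|+L)_{\mathcal I},\quad|\delta|=\mathrm{diag}(|\delta_k|)_{\mathcal O},\quad J=\mathrm{diag}(\mathrm{sgn}\,k)_{\mathcal O},\quad Q=|\delta|^{-1/2}V_{\mathcal{OI}}N^{-1/2}.$$

*1. A good event.* With probability at least $1-Cm^{-c}$,
$$\begin{gathered}\|N^{-1/2}V_{\mathcal{II}}N^{-1/2}\|\le\tfrac14,\qquad\big\||\delta|^{-1/2}V_{\mathcal{OO}}|\delta|^{-1/2}\big\|\le Lm^{-1/2},\\ \|Q\|^2\le tL,\qquad\|Q'JQ-\sigma N^{-1}\|\le tLm^{-1/2}.\end{gathered}\tag{3.1}$$
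Each bound follows from Markov's inequality. For the first two use (2.3). For the third, $E|Q|_2^2\le Ct\log^2m$.

For the fourth, in case (W) condition on the columns of $Z$ in $\mathcal I$. The rows $V_{k\mathcal I}$, $k\in\mathcal O$, are then independent $N(0,tW_{\mathcal{II}})$. In case (G) they are independent $N(0,tI)$. We have $\sum_{\mathcal O}\delta_k^{-2}\le Cm^{-1}\log m$, and $t\sum_{\mathcal O}1/\delta_k=\sigma+O(t/m)$ by (2.1). The entries of $W-I$ have variance $O(g^2)$. So each entry of $\sum_{\mathcal O}V_{k\mathcal I}'V_{k\mathcal I}/\delta_k-\sigma I$ has second moment at most $Ct^2m^{-1}\log m$. Hence $E|Q'JQ-\sigma N^{-1}|_2^2\le Ct^2m^{-1}\log^3m$.

*2. Elimination.* Assume (3.1) and $|s|\le L$. Then
$$P_{\mathcal{OO}}(s)=|\delta|^{1/2}(J+R)|\delta|^{1/2},\qquad\|R\|\le2Lm^{-1/2}.$$
This block is invertible and has the inertia of $J$. Its Schur complement is
$$P_{\mathcal{II}}(s)-N^{1/2}Q'(J+R)^{-1}QN^{1/2}=A-\sigma-s+\mathcal E(s),$$
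where
$$\|N^{-1/2}\mathcal E(s)N^{-1/2}\|\le\varepsilon:=t\,m^{-2/5}.\tag{3.2}$$
Indeed, the random terms contribute $O(tL^2m^{-1/2})$. In case (W), the diagonal terms $\delta_k-k-sg\delta_k$ contribute a further $O(1/m)=O(tm^{-1/2})$.

*3. The inner matrix.* By (3.1), $A$ lies between $\mathrm{diag}(k)\pm N/4$, so $|\xi|\le L/4$. Since $|k-iL|\ge(|k|+L)/\sqrt2$, the resolvent $G_0=(A-iL)^{-1}$ satisfies $\|N^{1/2}G_0N^{1/2}\|\le3$, and therefore $\|N^{1/2}G_0\|\le3L^{-1/2}$. Now use $v=(\xi-iL)G_0v$ and
$$(A-z)^{-1}=G_0+(z-iL)G_0^2+(z-iL)^2G_0(A-z)^{-1}G_0 .$$
For complex $|z|\le L$ these give
$$\|N^{1/2}v\|^2\le CL,\qquad\|N^{1/2}(A-z)^{-1}N^{1/2}\|\le\frac{CL}{\mathrm{dist}(z,\mathrm{spec}\,A)}.\tag{3.3}$$

*4. The gap.* We use spectral averaging, as in Combes et al. (2009). In case (G), fix all entries of $A$ except $A_{kk}$. Then $\xi$ is a nondecreasing function of $A_{kk}$ with derivative $v_k^2$, and the density of $A_{kk}$ is at most $t^{-1/2}$. So for any set $\mathcal J$ not depending on $A_{kk}$, conditionally on the other entries,
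$$E[v_k^2\,1\{\xi\in\mathcal J\}]\le|\mathcal J|/\sqrt t.\tag{3.4}$$
Put $\varrho=\sqrt t\,L^{-3}$. Let $\mathcal J$ be the $\varrho$-neighbourhood of the two middle eigenvalues of $A$ with row and column $k$ deleted. By interlacing, $\xi\in\mathcal J$ whenever another eigenvalue of $A$ is within $\varrho$ of $\xi$.

The first bound of (3.1) implies (3.3), and hence $\sum_{|k|\le L^2}v_k^2\ge\frac12$. Sum (3.4) over these $k$. Outside a further event of probability $C/L$, no other eigenvalue is within $\varrho$ of $\xi$. In case (W) the same holds with probability $1-o(1)$ by (TV), because $m^3/n\le tg^{1/2}$.

*5. Conclusion.* Note that $L\varepsilon/\varrho\le Cm^{-1/3}$. Take $s+\sigma=\xi\pm C'L\varepsilon$ with $C'$ large. By (3.2) and (3.3), $A-\sigma-s+\theta\mathcal E(s)$ is invertible for $0\le\theta\le1$. The Schur complement therefore has $m$ negative eigenvalues at the lower point and $m+1$ at the upper one. Adding the inertia of $J$ shows that $s_0$ lies between the two points. This is the first assertion.

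The reduced resolvent $(A-z)^{-1}(I-vv')$ is analytic on $|z-\xi|\le\varrho/2$. By (3.3) and the maximum principle, its norm after multiplication on both sides by $N^{1/2}$ is at most $CL/\varrho$ there. Let $y^\perp=(I-vv')y_{\mathcal I}$. From $(A-\sigma-s_0)y_{\mathcal I}=-\mathcal E(s_0)y_{\mathcal I}$ we obtain
$$\|N^{1/2}y^\perp\|\le Cm^{-1/3}\|N^{1/2}y_{\mathcal I}\|.$$
So we may normalize $y$ to have $y_{\mathcal I}=v+y^\perp$. Then $\|N^{1/2}y_{\mathcal I}\|\le C\sqrt L$ and $\|y^\perp\|\le Cm^{-1/3}$. Finally,
$$|\delta|^{1/2}y_{\mathcal O}=-(J+R)^{-1}QN^{1/2}y_{\mathcal I},$$
which gives $\|B^{1/2}y_{\mathcal O}\|\le CLm^{-1/2}$. Since $B=I+O(1/m)$ on $\mathcal I$, the second assertion follows. ∎

*Proof of Proposition 1.1.* Apply case (G) along $m,m^2,m^4,\dots$. The errors and exceptional probabilities are summable, so the sequence is Cauchy in probability. Uniformly in $0<t\le t_1$, with probability at least $1-Cm^{-c}$,
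$$|\xi_t-\xi_t^{(m)}|\le Ct\,m^{-c},\qquad\min_\pm\|v_t\pm v_t^{(m)}\|\le Cm^{-c}.\tag{3.5}$$
Symmetry follows from the substitutions $k\to-k$ and $\Gamma\to-\Gamma$. For fixed open $\mathcal J$, (3.4) passes to the limit. Since $v_t$ is a unit vector, this excludes atoms. ∎

*Proof of Theorem 1.2(a) and (b).* For fixed $m$, the law of $(\xi_t^{(m)},v_t^{(m)})$ is continuous in $t$. As $t\to0$, $\xi_t^{(m)}/\sqrt t\to\Gamma_{00}$ and $v_t^{(m)}(0)^2\to1$. By (3.5), the same statements hold in distribution for $(\xi_t,v_t)$.

Now $(\mu-l)/g=s_0+\sigma$. So case (W), together with (TV) and (3.5), proves (b). It also proves (a) when $t\ge m^{-1/2}$, since $\sigma=O(t)=o(\sqrt t)$.

If $t<m^{-1/2}$, then $t\log(1/g)=o(\sqrt t)$. Repeat step 2 with $\mathcal I=\{0\}$, $N=1$ and $|s|\le t^{1/4}$. By (2.2) and (2.3), $\|R\|=o_P(1)$ and $\|Q\|^2=O_P(t\log(1/g))$. The Schur complement is therefore $V_{00}-s+o_P(\sqrt t)$, uniformly in $s$. Hence $s_0=V_{00}+o_P(\sqrt t)$, and $\|B^{1/2}y_{\mathcal O}\|=o_P(|y_0|)$. Since $V_{00}/\sqrt{2t}$ is asymptotically standard normal, (a) follows. ∎

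## 4 Mixed case: the eigenvalue

From now on $t\to\infty$, so that $g\ll b\ll1$. For $z=xe^{i\theta}$ put
$$G=(S-z)^{-1},\qquad T=SG=I+zG,\qquad\psi(z)=\mathrm{tr}\,T,\qquad\zeta=\frac1w=\frac{1-\psi/n}z .$$
The deterministic counterparts are $w_*$, $\zeta_*=1/w_*$ and
$$\psi_*(z)=\psi_\Sigma(w_*)=n\int\frac y{y-z}\,F_*(dy).$$
Let $\Delta=\psi-\psi_*$ and $\kappa=b/(b+\theta)$. For a complex number $y$, define $\Psi(y)=\psi_\Sigma\big(z/(1-y/n)\big)$. Equation (1.2) says that $\Psi(\psi_*)=\psi_*$.

**Lemma 4.1.** *There is $\epsilon_2>0$ such that, uniformly for $|x-1|\le\epsilon_2$ and $0<\theta\le\pi$,*
$$\psi_*(z)=\psi_0(z)+O((b+t^{-2})/g),\qquad w_*'(z)=1+o(1).$$
*If $|y-\psi_*|\le1/(2g)$, then $\Psi'(y)=o(1)$, and $w=z/(1-y/n)$ satisfies $|w/z-1|\le Cb$ and $\arg w\ge c(\theta+b)$.*

*Proof.* Consider the disc $|y-\psi_0(z)|\le1/g$, on which $|y|/n\le Cb$. If $\theta\le\epsilon_2$ and $\epsilon_2$ is small, Lemma 2.1(d) gives $\mathrm{Im}\,y\ge1/g$, so $\arg w\ge\theta+b/2$. If $\theta>\epsilon_2$, then $\arg w\ge\theta-Cb$. In both cases Lemma 2.1(d) yields
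$$|\Psi(y)-\psi_0(z)|\le C(b+t^{-2})/g=o(1/g).$$
By Rouché's theorem, $\Psi$ has a unique fixed point in the disc. Cauchy's estimate gives $\Psi'=o(1)$ on the concentric disc of radius $3/(4g)$. The fixed point is therefore analytic in $z$. It equals $\psi_*$ for $\theta<\pi/2$ by uniqueness in (1.2), and hence for all $\theta$. Differentiating (1.2) gives $w_*'=(w_*/z)/(1-\Psi'(\psi_*))$. ∎

*Integration by parts.* Let $F$ be a bounded $C^1$ function of $S$, with bounded symmetric gradient defined by $dF=\mathrm{tr}(\nabla F\,dS)$. Write $\tilde X=X/\sqrt n$, so that $T_{kk}=\sum_a\tilde X_{ak}(\tilde XG)_{ak}$. Differentiation with respect to $\tilde X_{ak}$ gives
$$\sum_a\partial_{ak}(\tilde XG)_{ak}=(n-\psi)G_{kk}-(TG)_{kk},\qquad\partial_{ak}F=2(\tilde X\nabla F)_{ak}.$$
Since $\tilde X_{ak}\sim N(0,\lambda_k/n)$, it follows that
$$E\big[\{(d_k-\zeta)T_{kk}+\zeta\}F\big]=\frac1nE\big[2(T\nabla F)_{kk}-(TG)_{kk}F\big].\tag{4.1}$$
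Let $\tau(w)=\mathrm{diag}(\lambda_k/(\lambda_k-w))$. The expression in braces equals $(d_k-\zeta)(T-\tau(w))_{kk}$.

**Proposition 4.2.** *Let $A$ be a deterministic complex diagonal matrix with $\|A\|\le1$, and put $\Delta_A=\mathrm{tr}\,A\{T-\tau(w_*)\}$. For $|x-1|\le\epsilon_2$ and $g\le\theta\le\pi$,*
$$\|\Delta_A\|_2\le C\sqrt\kappa/\theta .$$

*Proof.* We always have
$$\|G\|\le C/\theta,\qquad|TG|_1=\sum_r\frac{l_r}{|l_r-z|^2}\le C|\psi|/\theta .\tag{4.2}$$
For $\theta\le\pi/2$ the sum equals $\mathrm{Im}\,\psi/\mathrm{Im}\,z$. For larger $\theta$, use $|l_r-z|\ge x$ and the fact that all the numbers $l_r/(l_r-z)$ lie in one quadrant.

Let $D=\mathrm{diag}(d_k-\zeta)^{-1}$ and $Y=\mathrm{tr}\,A\{T-\tau(w)\}$, both with the *random* $w$. We have $\nabla\psi=-zG^2$ and $\nabla\zeta=G^2/n$. Apply (4.1) to $A_{kk}D_{kk}F$ and sum over $k$:
$$E[YF]=\frac1nE\Big[2\,\mathrm{tr}(ADT\nabla F)-\mathrm{tr}(ADTG)F+\frac2n\mathrm{tr}(AD^2TG^2)F\Big].\tag{4.3}$$

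*1. With a cutoff.* Let $\chi\in[0,1]$ be a smooth function of $g\Delta$, equal to one for $|g\Delta|\le\frac14$ and zero for $|g\Delta|\ge\frac12$. Where $\chi\ne0$, Lemmas 2.1 and 4.1 and (4.2) give
$$\frac{\|D\|}n\le Cg\kappa,\qquad\frac1n\sum_k\frac{d_k}{|d_k-\zeta|^2}\le C\kappa,\qquad|TG|_1\le\frac C{g\theta}.\tag{4.4}$$
So the total coefficient of $F$ on the right of (4.3) is $O(\kappa/\theta+g\kappa^2/\theta^2)=O(\kappa/\theta)$.

Since $\partial_\zeta\tau_{kk}=-d_k/(d_k-\zeta)^2$, we have $\nabla Y=-zGAG+O(\kappa)G^2$. Also $\nabla\chi=O(g)G^2+O(g)\bar G^2$. The $O$ symbols here denote scalars. For $G_1\in\{G,\bar G\}$ and $\|A_1\|\le1$,
$$n^{-1}|\mathrm{tr}(ADT\,G_1A_1G_1)|\le C\kappa/\theta^2 .$$
Taking $F=\chi^4Y\bar Y^2$ in (4.3) therefore gives
$$E|\chi Y|^4\le C\frac\kappa{\theta^2}E|\chi Y|^2+C\frac\kappa\theta E|\chi Y|^3,$$
and so $\|\chi Y\|_4\le C\sqrt\kappa/\theta$.

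On the support of $\chi$, the choice $A=I$ gives $Y=\Delta-\{\Psi(\psi)-\Psi(\psi_*)\}=(1+o(1))\Delta$. For general $A$, the middle bound in (4.4), applied along the segment from $\zeta_*$ to $\zeta$, gives $|\Delta_A-Y|\le C|\Delta|$. Hence
$$\|\chi\Delta_A\|_4\le C\sqrt\kappa/\theta.\tag{4.5}$$

*2. The negative axis.* At $\theta=\pi$ no cutoff is needed. Here $|\zeta|=n^{-1}\sum_{r\le n}(l_r+x)^{-1}$, with zero eigenvalues added if $p<n$, and $\|D\|\le1/|\zeta|$. Thus
$$n^{-1}\|D\|\,|TG|_1\le1,\qquad n^{-2}\|D\|^2|TG^2|_1\le1 .$$
Take $A=I$ and $F=\Delta^3$ in (4.3). The function $\Psi$ decreases on $(0,n)$, so $Y\Delta^3\ge\Delta^4$. Hence $E\Delta^4\le C(E\Delta^2+E|\Delta|^3)$, and $\|\Delta(-x)\|_4\le C$.

*3. Removing the cutoff.* Fix $x$, and write all quantities as functions of the angle. For $\theta\le\theta'$ we have $|TG|_1(\theta)\le(\theta'/\theta)^2|TG|_1(\theta')$. Also $\partial_\theta T=izTG$, and $|\partial_\theta\tau(w_*)|_1\le C/(g\theta)$ by Lemmas 2.1 and 4.1. Integrating and using (4.2),
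$$|\Delta_A(\theta)-\Delta_A(\theta')|\le C(\theta'/\theta-1)\{g^{-1}+|\Delta(\theta')|\}.\tag{4.6}$$
Choose angles $\pi=\theta_0>\theta_1>\dots>\theta_q=\theta$ in geometric progression, except for a possibly shorter last step. By (4.6), a fixed ratio close enough to one ensures that $|g\Delta(\theta_{r-1})|\le\frac18$ implies $|g\Delta(\theta_r)|\le\frac14$.

Let $B_r$ be the event that $r$ is the first index with $|g\Delta(\theta_r)|>\frac18$. For $r\ge1$, on $B_r$ we have $\chi(\theta_r)=1$, and (4.6) gives
$$|\Delta_A(\theta)|\le|\chi\Delta_A(\theta_r)|+C\theta_r/(g\theta).$$
By (4.5), $P(B_r)\le C(g\sqrt\kappa/\theta_r)^4$, where $\kappa=\kappa(\theta)\ge\kappa(\theta_r)$. Hölder's inequality yields $\|\Delta_A(\theta)1_{B_r}\|_2\le Cg\kappa/(\theta\theta_r)$. These bounds sum to at most $C\kappa/\theta$.

On $B_0$ we have $|\Delta_A(\pi)|\le\psi(-x)+\psi_*(-x)\le C|\Delta(\pi)|$. So (4.6) gives
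$$|\Delta_A(\theta)|\le C|\Delta(\pi)|/\theta\le Cg\Delta(\pi)^2/\theta .$$
By step 2, this has $L^2$ norm at most $Cg/\theta\le C\kappa/\theta$. Outside all the $B_r$ we have $\chi(\theta)=1$, and (4.5) applies. ∎

*The counting function.* Let $\mathcal N(x)=\#\{r:l_r>x\}$ and $\mathcal N_*(x)=nF_*(x,\infty)$.

**Proposition 4.3.** *If $x=x_n\to1$, then $\pi\{\mathcal N(x)-\mathcal N_*(x)\}/\sqrt{\log t}\xrightarrow{\mathcal D}N(0,1)$.*

*Proof.* For $y\ge0$, the integral $\int_0^\pi\mathrm{Re}\{y/(y-xe^{i\theta})\}\,d\theta$ equals $\pi$, $\pi/2$ or $0$ according as $y>x$, $y=x$ or $y<x$. By Lemma 4.1, $F_*$ has no atom near 1. So almost surely
$$\pi(\mathcal N-\mathcal N_*)=\int_0^\pi\mathrm{Re}\,\Delta(xe^{i\theta})\,d\theta .$$
Considering $|y-x|\le g$ and $|y-x|>g$ separately, one finds
$$\Big|\int_0^g\mathrm{Re}\Big\{\frac y{y-xe^{i\theta}}-\frac y{y-xe^{ig}}\Big\}d\theta\Big|\le Cg\,\mathrm{Im}\frac y{y-xe^{ig}}.$$
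Thus the angles below $g$ contribute at most $Cg(|\psi|+|\psi_*|)(xe^{ig})$, which is $O(1)$ in $L^2$.

Put $\ell=\log t$ and
$$\mathcal L=\int_{g\ell}^\pi\mathrm{Re}\,\Delta\,d\theta,\qquad\mathcal L'=\int_{g\ell^2}^{b/\ell}\mathrm{Re}\,\Delta\,d\theta .$$
By Proposition 4.2, the variables $\pi(\mathcal N-\mathcal N_*)$, $\mathcal L$ and $\mathcal L'$ differ by $O(\log\ell)$ in $L^2$. Since $\nabla\psi=i\partial_\theta G$, we have $\nabla\mathcal L=\mathrm{Im}\,G(z_0)$, where $z_0=xe^{ig\ell}$.

Fix $z=xe^{i\theta}$ with $g\ell^2\le\theta\le b/\ell$. Let $D_*=\mathrm{diag}(d_k-\zeta_*(z))^{-1}$, and put
$$\Phi(z')=n^{-1}\mathrm{tr}\,D_*T(z'),\qquad\Phi_*(z')=n^{-1}\mathrm{tr}\,D_*\tau(w_*(z')).$$
Multiply (4.1) by $(D_*)_{kk}$ and sum over $k$. Since $TG=\partial_zT$, the result is
$$E\big[\Delta\{1+n^{-1}\mathrm{tr}\,D_*G\}F\big]=E\big[2n^{-1}\mathrm{tr}(D_*T\nabla F)-\Phi'(z)F\big].\tag{4.7}$$

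Since $\|D_*\|/n\le Cg$, Proposition 4.2 gives $\|\Phi(z')-\Phi_*(z')\|_2\le Cg/|\arg z'|$ in either half plane. Using $G=(T-I)/z$, and Cauchy's formula for the derivative, we obtain in $L^2$
$$n^{-1}\mathrm{tr}\,D_*G=-\Psi'(\psi_*)+O(g/\theta),\qquad\Phi'(z)=O(1/b+g/\theta^2).$$
The term $1/b$ bounds $\Phi_*'(z)$, by Lemma 2.1(d).

Next, $T(z)G(z')=\{T(z)-T(z')\}/(z-z')$, so
$$\frac2n\mathrm{tr}(D_*T\nabla\mathcal L)=\frac1i\Big\{\frac{\Phi(z)-\Phi(z_0)}{z-z_0}-\frac{\Phi(z)-\Phi(\bar z_0)}{z-\bar z_0}\Big\}.\tag{4.8}$$
Equation (1.2) is equivalent to $\sum_k(d_k-\zeta_*)^{-1}=n(z-w_*)$. Partial fractions then give the exact formula
$$\Phi_*(z')=w_*(z)\Big\{\frac{z-z'}{w_*(z)-w_*(z')}-1\Big\}.$$
At $z'=z$ and $z'=z_0$ this is $o(1)$, because $w_*'=1+o(1)$. At $z'=\bar z_0$ it is $-1+o(1)$, because $|z-\bar z_0|\le Cb/\ell$ while $|w_*(z)-w_*(\bar z_0)|\ge cb$. Both denominators in (4.8) are $i\theta(1+o(1))$. So (4.8) equals $(1+o(1))/\theta$, with the error measured in $L^2$ and uniform in $\theta$.

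Take $F=f_1(\mathcal L/\sqrt\ell)$ in (4.7), where $f_1$ is real and $C^1$, with $f_1$ and $f_1'$ bounded. The number $\Psi'(\psi_*)$ is deterministic and $o(1)$, so
$$E[\Delta F]=\frac{Ef_1'(\mathcal L/\sqrt\ell)+o(1)}{\theta\sqrt\ell}+O\Big(\frac1b+\frac g{\theta^2}\Big).$$
Integrate the real part over $[g\ell^2,b/\ell]$, on which $\int d\theta/\theta=\ell-3\log\ell$. After replacing $\mathcal L'$ by $\mathcal L$, we find
$$E\big[(\mathcal L/\sqrt\ell)f_1(\mathcal L/\sqrt\ell)-f_1'(\mathcal L/\sqrt\ell)\big]\to0 .$$
By the criterion of Stein (1986), this convergence for all such $f_1$ implies $\mathcal L/\sqrt\ell\xrightarrow{\mathcal D}N(0,1)$. ∎

*Proof of (1.4).* Appendix A3 shows that, for $x,x'\to1$,
$$\mathcal N_*(x)-\mathcal N_*(x')=(1+o(1))\frac{x'-x}g,\qquad\mathcal N_*(\mu)=j+O(1+b^2/g).\tag{4.9}$$
Hence $\gamma$ is uniquely defined, and $\gamma=\mu+O(g+b^2)$. For fixed $s$, put $x=\gamma+sg\sqrt{\log t}/\pi$. Then $x\to1$ and $\mathcal N_*(x)=j-(s+o(1))\sqrt{\log t}/\pi$. Since $\{l\le x\}=\{\mathcal N(x)<j\}$, Proposition 4.3 gives (1.4). ∎

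## 5 Mixed case: the eigenvector

Put $\rho_k=u_k^2$ and $s=(1-l)/g$. By Section 4, $l=\mu+o_P(b)$. So for some $\varepsilon_n\to0$ the event
$$\Omega=\{|s+tH_0|\le\varepsilon_nt\}$$
has probability tending to one.

*A rough localization.* By (KL) and Assumption A.2,
$$e_n:=\|(I+\Sigma)^{-1/2}(S-\Sigma)(I+\Sigma)^{-1/2}\|=O_P(\sqrt b).$$
When $e_n<1$, the identity $u'Su=l$ gives $u'(I+\Sigma)u\le(1+l)/(1-e_n)$. Since $(l-\Sigma)u=(S-\Sigma)u$, it follows that
$$\sum_k\rho_k\frac{(l-\lambda_k)^2}{1+\lambda_k}\le e_n^2\,u'(I+\Sigma)u\to0\quad\text{in probability}.\tag{5.1}$$

Let $\chi(\delta)\in[0,1]$ now denote a smooth function of $g\delta$, equal to one for $|g\delta|\le\epsilon_1/2$ and zero for $|g\delta|\ge\epsilon_1$. For $\omega=y+i\eta$ define
$$r(\delta)=\frac1{\delta-\omega},\qquad a=\chi r,\qquad U(\omega)=\sum_ka_k\rho_k ,$$
where a subscript $k$ on $a$, $r$ or $\chi$ means evaluation at $\delta_k$. Note that $\sum\rho_k\chi_k|r_k|^2=\mathrm{Im}\,U/\eta$.

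**Proposition 5.1.** *Let $\Xi_0=1+(\omega+i\pi t)U(\omega)$, and fix $C_1>0$. Uniformly for $|y|\le C_1t$ and $t^{1/5}\le\eta\le t$,*
$$E\big[|\Xi_0|^21_\Omega\big]\to0 .$$

*Proof. 1. The identity.* Rotate the data in the coordinate plane $(k,m)$, and let $\mathcal R_{km}$ denote differentiation in the angle at zero. This leaves $l$ fixed, and
$$\mathcal R_{km}u_k=u_m,\qquad\mathcal R_{km}u_m=-u_k,\qquad\mathcal R_{km}S_{kk}=-\mathcal R_{km}S_{mm}=2S_{km}.$$
Rotations preserve Lebesgue measure, and $X$ has density proportional to $\exp(-\frac n2\sum d_kS_{kk})$. So for bounded $F$ with bounded derivative along the rotation,
$$E\,\mathcal R_{km}F=n(d_k-d_m)E[S_{km}F].$$
Take $F=u_ku_m\Theta$, with $\Theta$ another such function. Multiply by $a_k/\{ng(d_k-d_m)\}$ and sum over $k\ne m$. By (2.1), no denominator vanishes when $a_k\ne0$. The eigenvector equation gives $\sum_{m\ne k}S_{km}u_m=(l-S_{kk})u_k$. We obtain
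$$E[\Xi\Theta]=t\,E\sum_{k\ne m}\frac{a_ku_ku_m\,\mathcal R_{km}\Theta}{\delta_k-\delta_m},\tag{5.2}$$
where
$$\Xi=\sum_ka_k\rho_k\frac{l-S_{kk}}g-t\sum_m\rho_m\sum_{k\ne m}\frac{a_k+a_m}{\delta_k-\delta_m}.\tag{5.3}$$
Terms with $a_k=a_m=0$ are absent.

*2. The first sum in (5.3).* With $q(\delta)=\delta/(1+g\delta)$ we have $(l-S_{kk})/g=q(\delta_k)-s+\lambda_kV_{kk}$. The first sum is therefore
$$\frac{\sum\chi_k\lambda_k\rho_k}{1+g\omega}+\{q(\omega)-s\}U+\sum_ka_k\rho_k\lambda_kV_{kk}.$$
The first term is bounded, and tends to one in $L^2$ by (5.1). On $\Omega$, $q(\omega)-s=\omega+tH_0+o(t)$. By the Cauchy-Schwarz inequality, the last term is at most
$$Ct^{0.55}\Big(\frac{\mathrm{Im}\,U}\eta\Big)^{1/2}+C\Big(\sum_k|a_k|^2V_{kk}^2\,1\{|V_{kk}|>t^{0.55}\}\Big)^{1/2}.$$
The first part is $o(1)(1+t|U|)$, since $\eta\ge t^{1/5}$. The second tends to zero in $L^2$, because $\sum|a_k|^2\le C/\eta$ and each moment of $V_{kk}/\sqrt t$ is bounded.

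*3. The second sum.* Write $[a]_{km}$ for the divided difference of $a$ at $\delta_k$ and $\delta_m$. For $\delta>-1/g$, the function $r-a$ is $O(g)$ and has derivative $O((2/g+\delta)^{-2})$. Hence
$$[a]_{km}=-r_kr_m+O\Big(\frac{g^2}{(1+d_k)(1+d_m)}\Big).\tag{5.4}$$
Using Assumption A.2 and $M(\omega)=O(1)$, we get
$$\sum_{k\ne m}\frac{a_k+a_m}{\delta_k-\delta_m}=2a_mH_m+\sum_{k\ne m}[a]_{km}=a_m\{2H_m-M(\omega)+r_m\}+O(g).$$
Lemma 2.1 gives
$$a_mH_m=a_m\mathrm{Re}f(gy)+O(g),\qquad2\,\mathrm{Re}f(gy)-M(\omega)=H_0-i\pi+o(1).$$
Also $|\sum\rho_ma_mr_m|\le|U|/\eta$. So the second term of (5.3), with its sign, is
$$-t(H_0-i\pi)U+o(1)\,t|U|+O(b).$$

The terms in $H_0$ from steps 2 and 3 cancel. Since $t|U|\le1+|\Xi_0|$, we conclude that
$$\|(\Xi-\Xi_0)1_\Omega\|_2\le o(1)\big(1+\|\Xi_01_\Omega\|_2\big).\tag{5.5}$$

*4. The second moment.* Fix $y$, and let $\mathcal M$ be the supremum of $E[|\Xi_0|^21_\Omega]$ over $t^{1/5}\le\eta\le t$. It is finite. Take $\Theta=\bar\Xi_01_\Omega$ in (5.2), which is allowed because $\Omega$ is rotation invariant. Since $\mathcal R_{km}U=2u_ku_m(a_k-a_m)$,
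$$|E\,\Xi\Theta|\le Ct^2E\Big[1_\Omega\Big|\sum_{k\ne m}a_k\rho_k\rho_m[\bar a]_{km}\Big|\Big].$$
Use (5.4), and add and subtract the terms with $k=m$. The modulus of the inner sum is at most
$$\frac{\mathrm{Im}\,U}\eta(|U|+Cg)+\frac{Cg^2}\eta+\sum_k\rho_k^2|r_k|^3 .$$
For $\eta'\le t$, the total of $\rho_k$ over $|\delta_k-y|\le\eta'$ is at most $2\eta'\,\mathrm{Im}\,U(y+i\eta')$. Summing over dyadic shells,
$$\sum_k\rho_k^2|r_k|^3\le C\sum_{\substack{\eta'=2^\nu\eta\le t\\ \nu\ge0}}\frac{|U(y+i\eta')|^2}{\eta'}+Ct^{-3}.$$
Therefore $|E\,\Xi\Theta|\le C(1+\mathcal M)/\eta$. With (5.5), this gives $\mathcal M\le o(1)(1+\mathcal M)$, so $\mathcal M\to0$. All the estimates are uniform in $y$. ∎

*Proof of (1.5).* For fixed $\omega_0$ with $0<\mathrm{Im}\,\omega_0\le1$, Proposition 5.1 gives
$$tU(t\omega_0)\to-\frac1{\omega_0+i\pi}\quad\text{in probability}.$$
The left side is the Stieltjes transform of the measure with masses $\chi_k\rho_k$ at the points $\delta_k/t$. The right side is that of the probability density $1/(\pi^2+y^2)$. So the measures converge weakly in probability, and no mass is lost in the cutoff. By (2.1), $\delta_k/t=k/t+o(1)$ for $|k|\le Ct$. This proves (1.5). ∎

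*Proof of (1.6).* Divide the integers into consecutive blocks of length $m=\lfloor t^{1/4}\rfloor$. Take the block containing $k_r$, and let $y$ be the value of $\delta_k$ at its left end. Then $y/t\to y_r$. Let $\nu_n$ have masses $t\chi_k\rho_k/m$ at the points $(\delta_k-y)/m$. For each fixed $\omega_0$ in the upper half plane, Proposition 5.1 gives
$$\int\mathrm{Im}\frac1{x-\omega_0}\,\nu_n(dx)=t\,\mathrm{Im}\,U(y+m\omega_0)\to\frac\pi{\pi^2+y_r^2}\quad\text{in probability}.$$
By the continuity theorem for positive harmonic functions, $\nu_n$ converges vaguely in probability to $dx/(\pi^2+y_r^2)$. The points of the block fill $[0,1+o(1)]$, by (2.1). Hence
$$\frac tm\sum_{k\in\text{block}}u_k^2\to\frac1{\pi^2+y_r^2}\quad\text{in probability}.\tag{5.6}$$

Now consider the blocks that contain some $k_r$; there are at most $q$. Within each, replace every $\lambda_k$ by the value at the left end. This changes at most $qm$ variances, each by a relative amount $O(gm)$. The Kullback-Leibler divergence between the two laws of $X$ is therefore $O(ng^2m^3)=O(t^{-1/4})$. By Pinsker's inequality, (5.6) holds under the modified law, and it suffices to prove (1.6) under that law.

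The modified law is invariant under separate orthogonal transformations of these blocks. Given their lengths, the restrictions of $u$ to the blocks are thus independent and uniform on spheres in $\mathbb R^m$. Any fixed number of coordinates of a uniform unit vector, multiplied by $\sqrt m$, converge to independent standard normals. Together with (5.6), this proves (1.6) and completes the proof of Theorem 1.2. ∎

## 6 Appendix

*A1. Reduction to finite $p$.* Fix $n$ and keep the first $p'$ columns of $X$. As $p'\to\infty$, the truncated $S$ converges in norm almost surely. The eigenvalue $l_j$ is almost surely positive and simple, because $XX'$ has a density and $j\le2K/g<n$. So $l_j$ and $\pm u_j$ converge. The truncations inherit Assumption A, and $h$ and $F_*$ converge. When $t\to\infty$, $\gamma$ converges as well, because (4.9) holds uniformly in $p'$. It remains only to choose $p'=p'(n)$ large enough.

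*A2. Proof of Lemma 2.1.* Let $k_0=\lfloor\epsilon/g\rfloor-1$ and $e=g(k_0+\frac12)$. Define
$$f(y)=\int_{-e}^e\frac{ds}{\varphi(s)-y}+\sum_{|k|>k_0}\frac g{g\delta_k-y},\qquad\psi_0(w)=-\frac{f(1/w-1)}{gw}.$$
For real $y$ near zero, $f(y)$ means the boundary value from above.

By Assumption A.2, the sum is analytic and bounded on a fixed disc about zero. The integral is the Cauchy transform of the density $1/\varphi'(\varphi^{-1}(\cdot))$, which has bounded $C^2$ norm and equals one at zero. Near zero, such a transform is bounded and Lipschitz up to the axis, and its imaginary part on the axis is $\pi$ times the density. This proves (a).

For (b), let $\eta=\mathrm{Im}\,\omega$. Replacing $\delta_k$ by $\varphi(gk)/g$ for $|k|\le k_0$ changes $M$ by $O(g/\eta)$. The resulting sum over $|k|\le k_0$ is the midpoint rule for $F(s)=\{\varphi(gs)/g-\omega\}^{-1}$. Its error is at most
$$C\int|F''|\le C\int(|F|^3+g|F|^2)\le C(\eta^{-2}+g/\eta).$$

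For (c), the same replacement costs $Cg\sum_{k'\ne k}(k'-k)^{-2}=O(g)$. Write
$$\frac g{\varphi(gs)-\varphi(gk)}=\frac1{\varphi'(gk)(s-k)}+gR(gs),$$
where $R$ is bounded and Lipschitz because $\varphi\in C^3$. For each term on the right, compare the sum over integers $s\ne k$, $|s|\le k_0$, with the principal value integral over $|s|\le k_0+\frac12$. The difference is $O(g)$, which proves (c).

For (d), observe that $\psi_\Sigma(w)=-M((1/w-1)/g)/(gw)$. If $\phi\le\epsilon_1/4$, the statements about $\psi_0$ follow from (a)–(c) by complex conjugation. For larger $\phi$ we have $|d-1/w|\ge c(1+d)$ for all $d\ge0$, and they follow from Assumption A.2 and the same midpoint rule. In the last sum of (d), the indices $|k|\le k_0$ contribute $O(1/(g\phi))$ by (2.1), and the others contribute $O(1/g)$. ∎

*A3. Proof of (4.9).* Let $\beta=b+t^{-2}$. By Lemmas 2.1 and 4.1,
$$\psi_*(xe^{i\theta})=h+i\pi/g+O\big((\beta+|x-1|+\theta)/g\big).\tag{6.1}$$
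Stieltjes inversion gives the first assertion of (4.9).

For the second, write $\pi\mathcal N_*(\mu)=\mathrm{Im}\int\psi_*\,dz/z$, along the upper semicircle from $\mu+i0$ to $-\mu$. Since $z=w_*(1-\psi_*/n)$,
$$\psi_*\frac{dz}z=\psi_\Sigma(w_*)\frac{dw_*}{w_*}+d\{\psi_*+n\log(1-\psi_*/n)\}.$$
At $-\mu$, both $\psi_*$ and $w_*<0$ are real. At $\mu+i0$, (6.1) gives $w_*=e^{i\pi b}+O(b\beta)$. The exact differential contributes
$$\mathrm{Im}\frac{\psi_*(\mu+i0)^2}{2n}+O(b^2/g)=\pi bh+O(b\beta/g).$$
Deform the path of $w_*$ to an arc of the unit circle followed by a segment of the negative axis. The segment contributes a real number, so
$$\pi\mathcal N_*(\mu)=\int_{\pi b}^\pi\mathrm{Re}\,\psi_\Sigma(e^{i\phi})\,d\phi+\pi bh+O(b\beta/g).$$
The same integral taken over $(0,\pi)$ equals $\pi(j-\frac12)$.

For $g\le\phi\le\pi b$, Lemma 2.1 gives $\mathrm{Re}\,\psi_\Sigma(e^{i\phi})=h+O(\phi/g+g/\phi^2)$. For $\phi<g$ it is $h+O(1/g)$: the term $k=0$ has real part $\frac12$, and the other terms have total derivative $O(g^{-2})$. So the integral over $(0,\pi b)$ is $\pi bh+O(1+b^2/g)$. Since $b\beta/g=b^2/g+1/t$, the second assertion follows. ∎

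*A4. Proofs of the corollaries.* Sufficiency in Corollary 1.3 is Theorem 1.2(a). Necessity is a standard two point argument. Suppose that $t\ge t_0>0$ along a subsequence. Interchanging the variances of coordinates $j$ and $j+1$ changes the law of $X$ by a Kullback-Leibler divergence $O(ng^2)=O(1)$ in each direction, so the two sequences of laws are contiguous. If $u_j(j)^2\to1$ in probability under the first law, the same holds under the second. By symmetry, $u_j(j+1)^2\to1$ under the second as well. This is impossible for a unit vector.

For Corollary 1.4, we first show that
$$\pi\xi_t/\sqrt{\log t}\xrightarrow{\mathcal D}N(0,1)\quad\text{as }t\to\infty.\tag{6.2}$$
Given $t_r\to\infty$, take $\lambda_k=k^{-2}$ and $j=\lfloor2\sqrt{n_rt_r}\rfloor$. By Theorem 1.2(b), we can choose $n_r$ so large that $j\le n_r^{2/3}$ and the law of $(\mu-l_j)/(g\lambda_j)$ is within Lévy distance $1/r$ of that of $\xi_{t_r}$. Theorem 1.2(c) applies to this sequence, with $\gamma-\mu=O(g\lambda_j)$, and gives (6.2).

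Now pass to a subsequence along which $t$ converges in $[0,\infty]$.

- If the limit is zero, use Theorem 1.2(a), the bound $(\mu-\lambda_j)/(g\lambda_j)=O(t)$, and the convergence $\xi_t/\sqrt{2t}\xrightarrow{\mathcal D}N(0,1)$ from Section 3.
- If it is finite and positive, use Theorem 1.2(b) and the continuity in $t$ from Section 3.
- If it is infinite, use Theorem 1.2(c) and (6.2), noting that $b^2\le g$ when $g\ge n^{-2/3}$.

In the first two cases $c_n=\mu$ eventually. In each case the two laws, after a common rescaling, converge to the same continuous distribution. The convergence is therefore uniform in $x$. ∎

## References

Anderson, T. W. (1963), 'Asymptotic theory for principal component analysis', *Annals of Mathematical Statistics* **34**, 122–148.

Benigni, L. (2020), 'Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56**, 2822–2867.

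Bourgade, P., Mody, K. and Pain, M. (2022), 'Optimal local law and central limit theorem for β-ensembles', *Communications in Mathematical Physics* **390**, 1017–1079.

Bourgade, P. and Yau, H.-T. (2017), 'The eigenvector moment flow and local quantum unique ergodicity', *Communications in Mathematical Physics* **350**, 231–278.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016), 'Testing for high-dimensional geometry in random graphs', *Random Structures and Algorithms* **49**, 503–532.

Combes, J.-M., Germinet, F. and Klein, A. (2009), 'Generalized eigenvalue-counting estimates for the Anderson model', *Journal of Statistical Physics* **135**, 201–216.

Dauxois, J., Pousse, A. and Romain, Y. (1982), 'Asymptotic theory for the principal component analysis of a vector random function', *Journal of Multivariate Analysis* **12**, 136–154.

Gustavsson, J. (2005), 'Gaussian fluctuations of eigenvalues in the GUE', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **41**, 151–178.

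Hall, P. and Hosseini-Nasab, M. (2006), 'On properties of functional principal components analysis', *Journal of the Royal Statistical Society B* **68**, 109–126.

He, Y., Knowles, A. and Rosenthal, R. (2018), 'Isotropic self-consistent equations for mean-field random matrices', *Probability Theory and Related Fields* **171**, 203–249.

Jiang, T. and Li, D. (2015), 'Approximation of rectangular beta-Laguerre ensembles and large deviations', *Journal of Theoretical Probability* **28**, 804–847.

Jirak, M. and Wahl, M. (2023), 'Relative perturbation bounds with applications to empirical covariance operators', *Advances in Mathematics* **412**, 108808.

Johansson, K. (2004), 'Determinantal processes with number variance saturation', *Communications in Mathematical Physics* **252**, 111–148.

Johnstone, I. M. (2001), 'On the distribution of the largest eigenvalue in principal components analysis', *Annals of Statistics* **29**, 295–327. Circulated in 2000 as 'On the distribution of the largest principal component'.

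Koltchinskii, V. and Lounici, K. (2017), 'Concentration inequalities and moment bounds for sample covariance operators', *Bernoulli* **23**, 110–133.

Lawley, D. N. (1956), 'Tests of significance for the latent roots of covariance and correlation matrices', *Biometrika* **43**, 128–136.

Ledoit, O. and Péché, S. (2011), 'Eigenvectors of some large sample covariance matrix ensembles', *Probability Theory and Related Fields* **151**, 233–264.

Marčenko, V. A. and Pastur, L. A. (1967), 'Distribution of eigenvalues for some sets of random matrices', *Math. USSR-Sbornik* **1**, 457–483.

Mas, A. and Ruymgaart, F. (2015), 'High-dimensional principal projections', *Complex Analysis and Operator Theory* **9**, 35–63.

O'Rourke, S. (2010), 'Gaussian fluctuations of eigenvalues in Wigner random matrices', *Journal of Statistical Physics* **138**, 1045–1066.

Silverstein, J. W. and Bai, Z. D. (1995), 'On the empirical distribution of eigenvalues of a class of large dimensional random matrices', *Journal of Multivariate Analysis* **54**, 175–192.

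Stein, C. (1986), *Approximate Computation of Expectations*, Institute of Mathematical Statistics.

Wahl, M. (2022), 'Lower bounds for invariant statistical models with applications to principal component analysis', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **58**, 1565–1589.

Wigner, E. P. (1955), 'Characteristic vectors of bordered matrices with infinite dimensions', *Annals of Mathematics* **62**, 548–564.

Yan, S. and Yao, F. (2026), 'Functional principal component analysis: minimax optimality from sparse to dense designs and beyond', arXiv:2611.24228.

Zhou, H., Wei, D. and Yao, F. (2022), 'Theory of functional principal component analysis for discretely observed data', arXiv:2209.08768.
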